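# Where to Declare Independence: Finding Independent Groups of Variables in a Data Stream

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to discover, from a stream of $k$-tuples, which groups of the $k$ variables are independent of one another. Existing sketches measure the $\ell_1$ distance from independence across a split that is fixed in advance, and there are exponentially many splits. We show that all exactly independent groups can be found in one pass and $\tilde O(k)$ space. The split closest to independence can be found, up to a factor $O(k)$, in $\lceil\log_2 k\rceil$ passes and space polynomial in $k$ and in the logarithms of the alphabet size and stream length.

In one pass, however, estimating the distance across the best split needs $2^{\Omega(k)}$ space. This holds for binary variables, insertion-only streams, and approximation factor $2^{\Omega(k)}$. If the stream may contain deletions, every constant number of passes needs $2^{k^{\Omega(1)}}$ space, and a polynomial factor in polynomial space needs $(1-o(1))\log_2\log_2 k$ passes.

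The lower bounds rest on a general simulation theorem. For problems on bounded frequency vectors that tolerate a small average error per coordinate, it turns any $p$-pass algorithm for streams with deletions into a $p$-round query algorithm, with polynomial overhead.

## 1 Introduction

Indyk and McGregor [11] began the study of correlations in data streams. Given a stream of pairs, they estimated the distance between the empirical joint distribution and the product of its marginals. Braverman and Ostrovsky [7] and Li, Woodruff, and Yasuda [13] obtained $(1+\epsilon)$-approximations of the $\ell_1$ distance and extended them to the mutual independence of $k$ variables.

These algorithms evaluate a hypothesis that is supplied before the stream begins. Often the hypothesis is what we want to learn. An operator who monitors $k$ routers does not expect them to be mutually independent. The useful question is which routers move together, and whether the network divides into parts that can be monitored or encoded separately. Trying every division takes about $2^k$ sketches. In this paper we ask when this cost can be avoided.

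**Cuts and Their Dependence:** A stream of length at most $m$ defines an empirical distribution $P$ on $[n]^k$. Write $P_A$ for the marginal on the coordinates in $A$. For disjoint $A,B\subseteq[k]$ let
$$\Delta(A;B)=\|P_{A\cup B}-P_A\otimes P_B\|_1 .$$
Put $\Delta(S)=\Delta(S;[k]\setminus S)$. A *cut* is a nonempty proper subset of $[k]$, and $\Delta^*$ is the minimum of $\Delta(S)$ over all cuts. A stream is *dynamic* if it may also delete tuples that were inserted earlier. All our algorithms work on dynamic streams.

**Our Results and Techniques:** We prove the following.

1. The finest partition of $[k]$ into exactly independent groups can be found in one pass and $\tilde O(k)$ space (Theorem 3.1).

2. A cut with $\Delta(S)\le 6k\Delta^*$ can be found in $p$ passes and $\tilde O(k^{k^{1/p}+O(1)})$ space. In particular, $\lceil\log_2k\rceil$ passes give polynomial space. With those resources we can also find a complete partition into nearly independent groups (Theorems 3.2 and 3.3).

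3. Estimating $\Delta^*$ is hard with few passes, even when $n=2$ and $m=2^{O(k)}$.

   (a) On insertion-only streams, a one-pass $2^{ck}$-approximation needs $2^{ck}$ bits, for a constant $c>0$ (Theorem 5.2). Trying every cut is therefore optimal up to the constant in the exponent.

   (b) On dynamic streams, for each fixed $p$, a $p$-pass approximation within a polynomial factor needs $\exp(\Omega(k^{1/(2^p-1)}))$ bits. Polynomial space needs $(1-o(1))\log_2\log_2k$ passes (Theorem 5.1).

4. Suppose that a $p$-pass, $s$-bit algorithm for dynamic streams separates two subsets of $\{0,\dots,K\}^N$, and remains correct under every perturbation of $\ell_1$ norm at most $\eta N$. Then the subsets can be separated by $\mathrm{poly}(p,s,K,1/\eta,\log N)$ queries made in $p$ rounds (Corollary 4.1).

The algorithm in item 2 uses sketches for pairs to certify that two variables lie on the same side of the best cut. It then contracts them in the manner of Borůvka's algorithm.

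The lower bounds are harder. They must fail when the question is whether $\Delta^*=0$, so noise has to play an essential role. We add heavy-tailed noise of small $\ell_1$ norm and divide the input into random shares. Under this noise, the sensitivities of a small-space algorithm to the individual frequencies have a small *sum*. Sampling frequencies in proportion to these sensitivities then simulates the algorithm. Finally, we build nested "locks" whose dependence structure can be uncovered only one level per pass.

**Related Work:** McGregor and Vu [14] study the evaluation of Bayesian networks on a stream. Cormode, Dickens, and Woodruff [8] prove exponential lower bounds for frequency statistics of a set of columns that is named after the data has passed. Hidden product structure has been studied for polynomials by Shpilka and Volkovich [16], whose commutator test we use in Theorem 3.1. It has also been studied for functions given by queries [5] and for quantum states [6]. Given an entropy oracle, Queyranne's algorithm [15] minimizes the mutual information across a cut. We are not aware of an earlier streaming algorithm for $\Delta^*$ that improves on enumerating cuts or storing the input, or of a superpolynomial lower bound for it.

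Reductions from dynamic streaming algorithms to linear sketches appear in [12, 2, 10]. Our use of many players holding random shares follows Hosseini, Lovett, and Yaroslavtsev [10]. Our simulation assumes tolerance to noise, and in return it produces a query algorithm. It runs in the opposite direction to the method of Blais, Brody, and Matulef [3], which derives query lower bounds from communication lower bounds.

## 2 Preliminaries

**Notation:** From now on $\|\cdot\|$ is the $\ell_1$ norm, and $d_{TV}$ is half the $\ell_1$ distance. $\tilde O$ omits factors polylogarithmic in $k,n,m$. Space is measured in bits, and algorithms succeed with probability at least $2/3$ unless stated otherwise. An *$\alpha$-approximation* of $\Delta^*$ is a number in $[\Delta^*,\alpha\Delta^*]$.

Taking a marginal never increases an $\ell_1$ distance. Hence $\Delta(A;B)$ is monotone in $A$ and $B$. Also, replacing $P$ by $P'$ changes each $\Delta(S)$ by at most $3\|P-P'\|$.

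**Sketches for Pairs:** We use the two-mode case of [13, Theorem 1.3]. For a stream of pairs over an alphabet of size $d$, of length polynomial in $d$, it gives a linear sketch of $\mathrm{poly}(1/\epsilon,\log d)$ bits. The sketch estimates the $\ell_1$ distance from independence within a factor $1\pm\epsilon$, with probability $0.9$. Since it is linear, it supports deletions.

Regard the coordinates in $A$ and in $B$ as two symbols, enlarging the alphabet if necessary. We can then estimate any fixed $\Delta(A;B)$ in one pass and $\tilde O(\mathrm{poly}(k/\epsilon))$ space. We take medians of enough copies that all estimates in a run are simultaneously accurate with probability $0.9$.

**Lower Bounds:** We construct two distributions on streams and show that no deterministic small-space algorithm distinguishes them. The distributions depend on the bounds on space and passes, but not on the algorithm. Fixing the random bits extends the conclusion to randomized algorithms.

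## 3 Finding Independent Groups

**3.1 Exact Independence:** Let $f$ be the frequency vector, and consider the multilinear form
$$F(a_1,\dots,a_k)=\sum_{x\in[n]^k} f(x)\prod_i a_i(x_i),$$
where each $a_i$ is a vector of $n$ indeterminates. Every factor of $F$ is homogeneous in each $a_i$. So each $a_i$ occurs in exactly one irreducible factor over $\mathbb Q$. This partitions $[k]$ into *blocks*, and $\Delta(S)=0$ exactly when $S$ is a union of blocks.

Let $F_i$ be $F$ with $a_i$ replaced by a new vector $b_i$. Define $F_{ij}$ similarly for $i\ne j$. The following test is adapted from [16].

**Lemma 3.1.** *The polynomial $D_{ij}=FF_{ij}-F_iF_j$ is nonzero if and only if $i$ and $j$ lie in the same block.*

*Proof.* If the blocks differ, the factorization gives $D_{ij}=0$. Suppose an irreducible factor $g$ involves both $a_i$ and $a_j$. If $D_{ij}=0$, then $g$ divides $F_i$ or $F_j$. But these polynomials are nonzero and omit $a_i$ and $a_j$, respectively. ∎

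**Theorem 3.1.** *The blocks can be found in one pass and $\tilde O(k)$ space.*

*Proof.* Substitute $a_l(c)=\alpha_l^c\beta_l^{c^2}$ and $b_l(c)=\gamma_l^c$. The polynomial $D_{ij}$ is homogeneous of degree one or two in each $a_l$, and has degree at most one in each $b_l$. Since $(c+c',c^2+c'^2)$ determines $\{c,c'\}$, distinct monomials remain distinct. The coefficients have magnitude at most $m^2$, and the new degree is $O(kn^2)$. Choose all $\alpha_l,\beta_l,\gamma_l$ at random in a prime field of sufficiently large size $\mathrm{poly}(k,n,m)$. By the Schwartz–Zippel lemma, all nonzero $D_{ij}$ take nonzero values with probability $0.99$.

For a set $R\subseteq[k]$, choose a random vector $\rho$ supported on $R$. The $k$ quantities
$$\sum_{j\ne i}\rho_jD_{ij}=F\sum_{j\ne i}\rho_jF_{ij}-F_i\sum_{j\ne i}\rho_jF_j$$
are determined by $O(k)$ counters, each linear in $f$. With high probability, the $i$-th quantity is nonzero exactly when $R$ contains another member of the block of $i$. So we learn, for every $i$, whether its block meets $R$.

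For each $1\le h\le\lceil\log_2k\rceil+1$, use $O(\log k)$ random sets $R$ of sampling rate $2^{-h}$. Consider two blocks with $|B|\ge|B'|$. At a rate between $1/(4|B|)$ and $1/(2|B|)$, the set $R$ meets $B$ and misses $B'$ with constant probability. Hence, with high probability, two coordinates receive the same list of answers exactly when they share a block. ∎

**3.2 Approximate Independence:** Given a cut $C$, list the other coordinates as $j_1,\dots,j_h$, and put $T_i=\{j_1,\dots,j_i\}$. In one pass, compute estimates $g_i$ of $\Delta(C;T_i)$ within a factor $1\pm1/(4k)$, and set $g_0=0$. Let $\hat\Delta(C)=g_h$. Let $\mathrm{next}(C)$ be a coordinate $j_i$ that maximizes $g_i-g_{i-1}$.

**Lemma 3.2.** *If $C\subseteq S$, $\Delta(S)\le\eta$ and $\Delta(C)>4k\eta$, then $\mathrm{next}(C)\in S$.*

*Proof.* Let $T$ be disjoint from $C$. Both $P_{C\cup T}$ and $P_T$ are within $\eta$ of the products of their marginals inside and outside $S$. Therefore
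$$\Delta(C;T\cap S)\le\Delta(C;T)\le\Delta(C;T\cap S)+2\eta .$$
If $j_i\notin S$, it follows that
$$g_i-g_{i-1}\le2\eta+\Delta(C)/(2k)<\Delta(C)/k .$$
The largest increment is at least $g_h/(k-1)\ge\Delta(C)/k$. ∎

The algorithm is given in Fig. 1.

> **Algorithm: Weakest Cut**
>
> 1. Let $a=\lceil k^{1/p}\rceil$. Start with each coordinate in its own block.
> 2. Repeat $p$ times, or until only one block remains:
>
>    (a) In one pass, compute $\hat\Delta(C)$ and $\mathrm{next}(C)$ for every cut $C$ that is a union of at most $a-1$ blocks.
>
>    (b) Starting from each block, grow a set $C$ by repeatedly adding the block of $\mathrm{next}(C)$. Stop when $C$ consists of $a$ blocks or equals $[k]$.
>
>    (c) Merge grown sets that overlap. The results are the new blocks.
> 3. Among all cuts examined in step 2(a), return one with the least $\hat\Delta$.

*Figure 1: Approximating the weakest cut in $p$ passes.*

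**Theorem 3.2.** *For every $p\ge1$ there is a $p$-pass, $\tilde O(k^{k^{1/p}+O(1)})$-space algorithm that returns a cut $C$ with $\Delta(C)\le6k\Delta^*$, together with a $(1\pm1/(4k))$-estimate of $\Delta(C)$.*

*Proof.* Each pass makes at most $k^{a+1}$ estimates, which gives the space bound.

Let $S$ be an optimal cut, and suppose every examined cut has $\Delta(C)>4k\Delta^*$. By Lemma 3.2 and induction, every grown set and every block lies within one side of $S$. But each pass multiplies the minimum block size by at least $a$, and $a^p\ge k$. This is a contradiction. So some examined cut has $\Delta(C)\le4k\Delta^*$. Comparing estimates loses a further factor of at most $9/7$. ∎

**Theorem 3.3.** *Given $\eta\ge0$, one can find a partition $\Pi$ of $[k]$ in $\lceil\log_2k\rceil$ passes and $\tilde O(\mathrm{poly}(k))$ space such that every cut with $\Delta(S)\le\eta$ is a union of parts, and*
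$$\Big\|P-\bigotimes_{B\in\Pi}P_B\Big\|\le6k^2\eta .$$

*Proof.* Maintain a set $U$ of remaining coordinates, divided into blocks that are initially singletons. In each pass, compute $\hat\Delta(B)$ and $\mathrm{next}(B)$ for every block, with respect to $P_U$. Whenever $\hat\Delta(B)>5k\eta$, merge $B$ with the block of $\mathrm{next}(B)$. Output all blocks that take part in no merge, and remove them from $U$.

The number of remaining blocks at least halves in each pass. If just one remains, output it. By Lemma 3.2, no merge crosses a cut with $\Delta(S)\le\eta$. Each removed block satisfies $\Delta(B;U\setminus B)\le6k\eta$. Splitting off the parts one at a time gives the stated bound. ∎

## 4 From Passes to Queries

We now consider an arbitrary streaming problem on $N$ items, which we call *cells*. Fix a deterministic $p$-pass algorithm with $s$ bits of memory.

**4.1 The Experiment:** Let $0<\epsilon<1/10$, let $V\ge2$ be an integer, and let $C_0$ be a sufficiently large constant. Set
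$$T=\Big\lceil\frac{C_0(ps+\ln(1/\epsilon))}{\epsilon^2}\Big\rceil,\quad t=4pT,\quad J=\lceil\log_2V\rceil,\quad\sigma=\frac{\epsilon}{tJ},\quad M=V2^J .$$

Each cell has an infinite sequence of *tokens*. A token carries bits $B_{ij}$, for $i\in[t]$ and $0\le j<J$, with $\Pr[B_{ij}=1]=\sigma2^{-j}$. All bits are independent. The *weight* of the token is $1+\sum_{i,j}2^jB_{ij}$, which has mean $1+\epsilon$.

An input to the experiment is a positive integer vector $v$ with $\|v\|\le V$, together with an integer *offset* $b\ge-v$. Let $f(x)$ be the total weight of the first $v(x)$ tokens of cell $x$. Then
$$f\ge v,\qquad E\|f-v\|=\epsilon\|v\|. \tag{4.1}$$

There are $t$ *senders*, who hold independent uniform vectors $Y_i\in[M]^N$, and a *receiver*, who holds $b+f-\sum_iY_i$. The stream consists of the senders' vectors, in order, followed by the receiver's vector, each written as unit updates. The final frequency vector is $b+f$, and no frequency is ever negative. If $b\ge tM$ in every cell, the stream is insertion-only.

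The players run the algorithm by passing on its memory state. Divide the senders into $p$ consecutive groups of $4T$. For $\ell\le p$, the *history* $H_\ell$ is the list of states sent up to the moment when group $p+1-\ell$ finishes in pass $\ell$. Let $H_{p+1}$ be the complete list, which includes the output. This schedule has two useful properties:

- $H_1$ depends only on the $Y_i$.
- Group $p+1-\ell$ is silent between $H_\ell$ and $H_{\ell+1}$.

**4.2 Sensitivity to Shifts:** For a distribution $\mu$ on $\mathbb Z^N$, let $\tau_\xi\mu$ be its translate by the vector $\xi$. For a cell $x$, let $\tau_x$ be the unit translation in direction $x$, and put $w_x(\mu)=\|\mu-\tau_x\mu\|$.

Fix a positive integer vector $W$ with $\|W\|\le V$, called the *floor*. Let $Z_i(x)$ be the sum of $\sum_j2^jB_{ij}$ over the first $W(x)$ tokens of cell $x$.

**Lemma 4.1.** *Let $A,A'\subseteq[M]^N$ each have density at least $e^{-D}$. Let $\mu$ be the law of $Y-Z_i$, where $Y$ is uniform on $A$ and independent of $Z_i$. Define $\mu'$ in the same way from $A'$. Then*
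$$\sum_xW(x)\,w_x(\mu*\mu')\le4(D+1)/\sigma+2 .$$

*Proof.* Let $U=Y-Z_i$. Its support has size at most $\prod_x(M+W(x)2^J)\le eM^N$. The mutual information between $U$ and the bits that define $Z_i$ equals the entropy of $U$ minus that of $Y$. It is therefore at most $D+1$ nats. Since the bits are independent, $D+1$ also bounds the sum of their individual mutual informations with $U$.

Consider a bit at cell $x$ and scale $j$, and put $\rho=\sigma2^{-j}\le1/2$. Let $\mu^0,\mu^1$ be the laws of $U$ conditioned on its value. They are translates of each other by $2^j$ in direction $x$, and $\mu$ is a mixture of them. Hence
$$d_{xj}:=\|(1-\tau_x^{2^j})\mu\|\le\|\mu^1-\mu^0\| .$$
By Pinsker's inequality, the mutual information of this bit with $U$ is at least $\frac\rho2\|\mu^1-\mu\|^2\ge\frac\rho8d_{xj}^2$. Therefore
$$\sum_{x,j}W(x)2^{-j}d_{xj}^2\le8(D+1)/\sigma .$$
The same bound holds for the quantities $d'_{xj}$ defined from $\mu'$.

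Now use the telescoping identity that underlies Marchaud's inequality:
$$1-\tau=\sum_{j<J}2^{-j-1}(1-\tau^{2^j})^2+2^{-J}(1-\tau^{2^J}).$$
In each square, apply one factor to $\mu$ and the other to $\mu'$. This gives
$$w_x(\mu*\mu')\le\sum_{j<J}2^{-j-1}d_{xj}d'_{xj}+2^{1-J}.$$
Multiply by $W(x)$, sum over $x$, and apply Cauchy–Schwarz. ∎

The next lemma is a discrete relative of a bound of Bobkov, Chistyakov, and Götze [4] on the Fisher information of a convolution.

**Lemma 4.2.** *Let $\nu,\nu'$ be distributions on $\mathbb Z^N$, each supported in a box of side $4M$. Let $\xi$ be a random integer vector with independent mean-zero coordinates. Then*
$$E_\xi\, d_{TV}\big(\nu*\nu',\tau_\xi(\nu*\nu')\big)^2\le O(\log M)\sum_x\mathrm{Var}(\xi_x)\,w_x(\nu)w_x(\nu').$$

*Proof.* Let $\psi=\sqrt{\nu*\nu'}$, and fix $x$. Decompose $\nu$ into its level sets along the lines in direction $x$. This writes $\nu$ as a mixture of uniform distributions on intervals, whose length $L$ satisfies $E[2/L]=w_x(\nu)$. Do the same for $\nu'$.

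If $g$ is the convolution of uniform distributions on intervals of lengths $L,L'$, then
$$\|\sqrt g-\tau_x\sqrt g\|_2^2=\frac2{LL'}\sum_{i\le\min(L,L')}(\sqrt i-\sqrt{i-1})^2\le\frac{2(1+\ln4M)}{LL'} .$$
The left side is convex in $g$. Consequently $\|\psi-\tau_x\psi\|_2^2\le O(\log M)\,w_x(\nu)w_x(\nu')$.

By Plancherel's identity on $[-\pi,\pi]^N$,
$$E\|\psi-\tau_\xi\psi\|_2^2\le\int E\langle\theta,\xi\rangle^2|\hat\psi|^2=\sum_x\mathrm{Var}(\xi_x)\int\theta_x^2|\hat\psi|^2\le\frac{\pi^2}4\sum_x\mathrm{Var}(\xi_x)\|\psi-\tau_x\psi\|_2^2 .$$
Finally, the total variation distance is at most $\|\psi-\tau_\xi\psi\|_2$. ∎

With several passes we must condition on histories of exponentially small probability. The next lemma supplies the multiplicative guarantee that this requires. Its last step is the analysis of binomial noise familiar from differential privacy [9].

**Lemma 4.3.** *Fix $\xi\in\mathbb Z^N$. Let $U$ be a sum of $T$ independent random integer vectors, at least half of whose laws $\nu$ satisfy $d_{TV}(\nu,\tau_\xi\nu)\le1/2$. For every $\phi:\mathbb Z^N\to[0,1]$,*
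$$|E\phi(U-\xi)-E\phi(U)|\le\epsilon E\phi(U)+\epsilon2^{-ps}.$$

*Proof.* For such a law $\nu$, the measure $g=\min(\nu,\tau_{-\xi}\nu)$ has mass at least $1/2$, and $(g+\tau_\xi g)/2\le\nu$. So with probability $1/2$ the summand can be generated as $X+\beta\xi$, where $\beta$ is a fair bit independent of $X$.

Condition on everything except these fair bits. Then $U=U'+\mathrm{Bin}(h,1/2)\,\xi$ for a fixed $U'$. Moreover, $h\ge T/8$ except with probability $e^{-T/16}$. When $|i-h/2|\le\epsilon h/10$, the ratio $(h-i)/(i+1)$ of consecutive binomial probabilities lies in $1\pm\epsilon$. The remaining terms have total mass $e^{-\Omega(\epsilon^2T)}$. The choice of $T$ completes the proof. ∎

**4.3 The Simulation:** Let $\omega$ record the weights of all tokens above the floor, that is, those numbered higher than $W(x)$ in each cell $x$.

**Theorem 4.1.** *Let $\Lambda\ge1$ be an integer. There is a randomized rule that, given only $(H_\ell,W,\omega)$, selects a set $Q_\ell$ of at most*
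$$q=\mathrm{poly}(p,s,\Lambda,1/\epsilon,\log V)$$
*cells, and there is a simulator of the following form. Knowing $W$ and $b$, it draws $\omega$ and $H_1$. For $\ell=1,\dots,p$, it selects $Q_\ell$ by the rule, reads $v$ on $Q_\ell$, and generates $H_{\ell+1}$.*

*Whenever $W\le v\le\Lambda W$, the simulated sequence $(\omega,H_1,Q_1,\dots,Q_p,H_{p+1})$ is within total variation $O(p\epsilon)$ of the real sequence, in which the histories come from the experiment and the same rule is applied to them.*

*Proof.* Write $f=u+\sum_iZ_i$. Here $u(x)$ is $W(x)$ plus the weights of tokens $W(x)+1,\dots,v(x)$. Given $\omega$, reading $v(x)$ reveals $u(x)$. Define $\bar u$ in the same way, with $\Lambda W$ in place of $v$. The simulator knows $\bar u$, and we have $u\le\bar u$ and $E\bar u\le2\Lambda W$.

For $a\in\mathbb Z^N$, let $\Pr_a$ refer to the protocol in which the receiver holds $a+\sum_i(Z_i-Y_i)$. We extend the receiver's behavior arbitrarily to inputs that never arise in the experiment. Given $\omega$, the experiment is the case $a=b+u$.

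*Weights.* For a value $H$ of $H_\ell$, let $A_i$ be the set of inputs of sender $i$ that are consistent with $H$. This set is determined by the states that the sender has received and sent, so it is one of at most $2^{2ps}$ sets. Call $H$ *dense* if every $A_i$ has density at least $e^{-D}=\epsilon2^{-2ps}/t$. Each $A_i$ contains the uniform vector $Y_i$. Hence $H_\ell$ is dense with probability at least $1-\epsilon$.

For dense $H$, divide the silent group $p+1-\ell$ into $T$ quadruples, and each quadruple into two pairs. Each pair defines a convolution as in Lemma 4.1. Let $\bar w_x$ be the sum of $w_x$ over these $2T$ convolutions. Then
$$\sum_xW(x)\bar w_x\le G:=2T\big(4(D+1)/\sigma+2\big).$$

For fixed $H$, the quantity $\sum_x\min(1,\bar u(x)\bar w_x)$ is a sum of independent $[0,1]$-valued functions of $\omega$. Its mean is at most $2\Lambda G$. There are at most $p2^{p(t+1)s}$ histories. By the Chernoff and union bounds, with probability at least $1-\epsilon$ over $\omega$, every dense history satisfies
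$$\sum_x\min(1,\bar u(x)\bar w_x)\le L:=12\Lambda G+p(t+1)s+\log_2(p/\epsilon). \tag{4.2}$$

*Queries.* Put $\kappa=C_0L\log M/\epsilon$ and $n_x=\lceil1/(\kappa\bar u(x)\bar w_x)\rceil$. Include each cell in $Q_\ell$ independently with probability $1/n_x$. Under (4.2), the expected number of cells is at most $\kappa L$. So it exceeds $q=\kappa L/\epsilon$ with probability at most $\epsilon$. If it exceeds $q$, or if $H$ is not dense, the rule returns the empty set and the simulator continues arbitrarily.

Let $\hat u(x)=n_xu(x)$ on the sampled cells and $\hat u(x)=0$ elsewhere. Put $\xi=\hat u-u$. This integer vector has independent mean-zero coordinates. We have $\mathrm{Var}(\xi_x)=0$ if $\kappa\bar u(x)\bar w_x\ge1$, and $\mathrm{Var}(\xi_x)\le\bar u(x)/(\kappa\bar w_x)$ otherwise. By (4.2),
$$\sum_x\mathrm{Var}(\xi_x)\bar w_x^2\le L/\kappa .$$
Apply Lemma 4.2 to each quadruple, and then apply Markov's inequality twice. With probability at least $1-\epsilon$, at least half of the quadruples have laws that move by at most $1/2$ in total variation under $\tau_\xi$. Call such a $\xi$ *good*.

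*The next history.* The simulator draws $H_{\ell+1}$ from $\Pr_{b+\hat u}[\,\cdot\mid H]$, or arbitrarily if this is undefined.

Let $\alpha(H)$ be the product of the densities of all $t$ sets $A_i$. Let $U$ be the sum of $Y_i-Z_i$ over the silent group, with each $Y_i$ uniform on $A_i$. For any set $\mathcal B$ of extensions of $H$ to a value of $H_{\ell+1}$,
$$\Pr\nolimits_a[H,\mathcal B]=\alpha(H)\,E\phi(a-U)$$
for a function $\phi$ with values in $[0,1]$ that does not depend on $a$. Indeed, once its inputs lie in the sets $A_i$, the silent group affects this event only through the receiver's input.

Now take $a=b+u$. For good $\xi$, Lemma 4.3 gives
$$\big|\Pr\nolimits_{a+\xi}[H,\mathcal B]-\Pr\nolimits_a[H,\mathcal B]\big|\le\epsilon\Pr\nolimits_a[H]+\epsilon2^{-ps}\alpha(H).$$
Apply this both to $\mathcal B$ and to the set of all extensions. It follows that the two conditional laws of $H_{\ell+1}$ differ in total variation by at most
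$$2\epsilon+2\epsilon2^{-ps}\alpha(H)/\Pr\nolimits_a[H].$$

Once the receiver's messages are fixed, the senders' inputs determine the history. Hence $\sum_H\alpha(H)\le2^{ps}$, and the last expression averages to at most $4\epsilon$ under $\Pr_a$. Adding the errors and the exceptional events over the $p$ rounds proves the theorem. ∎

**Corollary 4.1.** *Let $\mathcal Y,\mathcal N\subseteq\{0,\dots,K\}^N$ and $0<\eta<1$. Consider a $p$-pass, $s$-bit algorithm for dynamic streams. Suppose that, with probability at least $2/3$, it accepts when the final frequency vector is within $\ell_1$ distance $\eta N$ of $\mathcal Y$, and rejects when that vector is within $\eta N$ of $\mathcal N$. Then $\mathcal Y$ and $\mathcal N$ can be distinguished by $\mathrm{poly}(p,s,K,1/\eta,\log N)$ queries made in $p$ rounds. Correctness is needed only on streams of length $\mathrm{poly}(N,p,s,K,1/\eta)$.*

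*Proof.* For an input $y$, take $v=y+\mathbf 1$, $b=-\mathbf 1$, $W=\mathbf 1$, $\Lambda=K+1$ and $V=(K+1)N$. Let $\epsilon$ be a small constant times $\eta/(p(K+1))$. By (4.1), $b+f$ is within $\eta N$ of $y$ with probability $0.99$. Draw the algorithm's random bits and apply Theorem 4.1. A constant number of parallel repetitions restores the success probability to $2/3$. ∎

## 5 Lower Bounds

In this section the cells are the points of $\{\pm1\}^k$. Let
$$r=\lfloor k^{1/(2^p-1)}\rfloor-2,\qquad\delta=\frac1{C_1p},\qquad\Gamma=\lceil e^{\delta^2r}\rceil,$$
where $C_1$ is a large integer constant. We assume that $r\ge Cp^3\ln k$, where the constant $C$ is large in terms of $C_1$.

To see the idea, suppose that a bit $z$ is weakly copied into a secret set of coordinates. Call the other coordinates the *key*. We want to know whether a certain random function of the key also depends on $z$. To find out, we need two typical cells with the same key and opposite values of $z$. Such cells differ in many coordinates, all of which must lie in the secret set. So the pair is very hard to query before the secret is known. We nest this construction so that each secret is protected by the ones below it.

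**5.1 Locks:** A *lock of level $\ell$ on a coordinate $z$* is a structure made of new coordinates. At level 0 it is empty and has a constant key. For $\ell\ge1$, a lock $\lambda$ consists of:

1. $r$ coordinates, called its *pins*, and for each pin $u$ a level-$(\ell-1)$ lock $\alpha(u)$ on $z$;
2. a level-$(\ell-1)$ lock $\gamma(y)$ on $y$, called a *guard*, for $y=z$ and for each coordinate $y$ in item 1.

The locks $\alpha(u)$ and $\gamma(y)$ are the *children* of $\lambda$. Below, $\lambda$ always denotes a nonempty lock.

Choose a uniformly random subset $S_\lambda$ of the pins, called the *secret*. For each pin $u$, choose a uniformly random function $c_u$ from the possible keys of $\alpha(u)$ to $\{\pm1\}$, called its *table*. All choices are independent. For a cell $x$, define
$$e_u(x)=x_u\;c_u(\mathrm{key}_{\alpha(u)}(x))\;x_z^{\,\mathbf 1[u\in S_\lambda]},$$
$$\mathrm{flag}_\lambda(x)=\begin{cases}0&\text{if }\sum_{u\in S_\lambda}e_u(x)\ge\delta r/4,\\ x_z&\text{otherwise,}\end{cases}$$
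$$\mathrm{key}_\lambda(x)=\Big(\big(x_u,\mathrm{key}_{\alpha(u)}(x)\big)_{u\notin S_\lambda},\ \big(\mathrm{key}_{\gamma(y)}(x)\big)_y,\ \mathrm{flag}_\lambda(x)\Big).$$

A pair of cells $x,x'$ *picks* $\lambda$ if $\mathrm{key}_\lambda(x)=\mathrm{key}_\lambda(x')$ and $x_z\ne x'_z$. Let $\mathrm{Diff}(x,x')$ be the set of pins $u$ of $\lambda$ for which $(x_u,\mathrm{key}_{\alpha(u)})$ differs between the two cells.

**Lemma 5.1.** *If $x,x'$ pick $\lambda$, then $\mathrm{Diff}(x,x')\subseteq S_\lambda$ and $|\mathrm{Diff}(x,x')|\ge\delta r/4$.*

*Proof.* The inclusion follows from equality of the keys. The flags are equal although $x_z\ne x'_z$, so both are zero. Every $u\in S_\lambda\setminus\mathrm{Diff}(x,x')$ has $e_u(x)=-e_u(x')$. Hence
$$\delta r/2\le\sum_{u\in S_\lambda}\big(e_u(x)+e_u(x')\big)\le2|\mathrm{Diff}(x,x')| .\qquad∎$$

The number $n_\ell$ of coordinates in a level-$\ell$ lock satisfies $1+n_\ell\le(r+1)(1+n_{\ell-1})^2$. So $1+n_p\le(r+1)^{2^p-1}$, and $n_p+2\le k$.

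Our instance consists of a coordinate $z^*$, a level-$p$ lock $\lambda^*$ on $z^*$, one further pin $u^*$, and enough *spare* coordinates to make $k$ in all. For a bit $\chi\in\{0,1\}$ and one more random table, put
$$e_{u^*}(x)=x_{u^*}\;c_{u^*}(\mathrm{key}_{\lambda^*}(x),x_{\rm spare})\;x_{z^*}^{\chi}.$$
The task will be to determine $\chi$. Define
$$\Pi_\lambda=\prod_{u\text{ a pin of }\lambda}(1+\delta e_u),\qquad F_\lambda=\min\big(\lceil\Gamma\,\Pi_\lambda\rceil,\Gamma^3\big),\qquad v=(\delta^{-1}+e_{u^*})\prod_\lambda F_\lambda .$$
There are at most $k/r$ locks. So $v$ is a positive integer vector with $\|v\|\le V=2^{O(k)}$.

**5.2 The Gap:** Order the coordinates as follows: $z^*$, the spares, $\lambda^*$, and $u^*$. Within a lock, list the locks $\alpha(u)$, then the pins, then the guards. Each $e_u$ is then $x_u$ times a sign determined by earlier coordinates. Consequently, replacing every pin $x_u$ by $e_u$ is a bijection of the cube.

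Let $e_u^\circ$ be the functions obtained by replacing all flags by zero. For $0<\theta\le\delta$, define the distribution
$$P_\theta(x)=2^{-k}\big(1+\theta e^\circ_{u^*}(x)\big)\prod_{u\ne u^*}\big(1+\delta e^\circ_u(x)\big).$$

**Lemma 5.2.** *Let $\rho=2^k\delta^{-1}\prod_\lambda\Gamma$. With probability at least $0.99$ over the secrets and tables, both of the following hold.*

*(a) $\|v/\rho-P_\delta\|\le\zeta$, where $\zeta=O(ke^{-\delta^2r/288})$.*

*(b) For all $0<\theta\le\delta$, the distribution $P_\theta$ has $\Delta^*=0$ if $\chi=0$, and $\Delta^*\ge\theta/4$ if $\chi=1$.*

*Proof.* With probability $1-ke^{-\Omega(r)}$, every secret has size between $r/3$ and $2r/3$. Fix such secrets.

(a) For uniform $x$, the $e_u$ are independent uniform signs. Therefore
$$E|F_\lambda/\Gamma-\Pi_\lambda|\le1/\Gamma+E[\Pi_\lambda^2]/\Gamma^2\le2/\Gamma .$$
By independence, $v/\rho$ is within $(1+2/\Gamma)^k-1=O(k/\Gamma)$ of $2^{-k}\prod_u(1+\delta e_u)$.

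Sample this last distribution and $P_\delta$ together. Use the same values for $z^*$ and the spares, and the same independent signs of mean $\delta$ for $e_u$ and $e_u^\circ$. The two cells coincide unless the signs in some secret sum to less than $\delta r/4$. By Hoeffding's inequality, this has probability at most $ke^{-\delta^2r/288}$.

(b) With zero flags, the key of $\lambda$ is the restriction of $x$ to a set $K_\lambda$ of at least $r/3$ coordinates. Join each pin $u$ to its *parents*: the coordinates read by its table, and also $z$ if the factor $x_z$ occurs in $e_u$.

Consider the edges from the pins inside a lock $\lambda$ on $z$ to their parents. We claim that they connect every coordinate of $\lambda$ either to $z$ or to an element of $K_\lambda$, and never to both. This follows by induction on the level. A pin $u\in S_\lambda$ attaches itself and the key side of $\alpha(u)$ to $z$. A pin $u\notin S_\lambda$ belongs to $K_\lambda$ and is attached only to the key side of $\alpha(u)$. A guard on $y$ attaches its non-key side to $y$, while its key side stays separate and its key belongs to $K_\lambda$.

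Thus the whole graph has two components if $\chi=0$, and $P_\theta$ factors across them. If $\chi=1$, the graph is connected.

Suppose $\chi=1$, and fix a cut. Let $u$ be the first pin that has a parent on the other side. The marginal on the coordinates before $u$ factors exactly across the cut. Write $e_u^\circ=x_u\,y(x)$. Sample these earlier coordinates to get $x$, and resample the side opposite to $u$ to get $x'$. The bias of $e_u^\circ$ is at least $\theta$. So the marginal up to and including $u$ has dependence at least
$$\theta\,E\big|y-E[y\mid\text{earlier coordinates on the side of }u]\big|=2\theta\Pr[y(x)\ne y(x')]$$
across the cut. It suffices to show that this probability is at least $1/8$.

Each resampled coordinate changes with probability at least $(1-\delta^2)/2\ge1/3$. If $z$ is the only parent on the opposite side, we are done.

Otherwise the argument of $c_u$ changes with probability at least $1/3$. The law of $(x,x')$ does not involve $c_u$. So the probability in question has mean at least $1/6$ over the choice of $c_u$. Every value of the argument has probability at most $(3/4)^{r/3}$. Changing one entry of the table changes our probability by at most twice the probability of that entry. By McDiarmid's inequality, it falls below $1/8$ with probability at most $\exp(-\Omega((4/3)^{r/3}))$. A union bound over the $2^k$ cuts completes the proof. ∎

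**5.3 Opening the Locks:** Fix a deterministic $p$-pass algorithm with at most $\Gamma$ bits. Run the experiment of Section 4 with $s=\Gamma$, $\epsilon=1/\Gamma$ and $b=0$.

To *open* a lock on $z$ means to append $x_z$ to its key. The tables that read this key are then random functions of the enlarged key. Each set $O$ of open locks defines a hybrid distribution on $v$.

The tables *above* $\lambda$ are those of $u^*$ and of the pins of locks that properly contain $\lambda$. We use the following observation.

*Renaming.* Fix the secrets and all tables except those above $\lambda$. Let $X$ be a set of cells. Replace $\mathrm{key}_\lambda$ by any function that induces the same partition of $X$. Then the law of $v$ restricted to $X$ does not change.

To see this, consider the lock of which $\lambda$ is a child. Its tables are fresh random functions, so its values $e_u$ on $X$ can be coupled to agree. Its factor and flag then agree on $X$, and its key induces the same partition. Repeat this argument up to $u^*$.

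Use the floor
$$W_\lambda=\prod_{\lambda'\not\supseteq\lambda}F_{\lambda'} .$$
At most $p$ locks are omitted from this product, including $\lambda$ itself. Hence
$$W_\lambda\le v\le\Lambda W_\lambda,\qquad\text{where }\Lambda=2\Gamma^{3p}/\delta .$$
Let $\omega_\lambda$ record the token weights above this floor. Let $\Xi_\lambda$ consist of $\omega_\lambda$, all secrets, and all tables except those above $\lambda$. It determines $W_\lambda$ and $\mathrm{key}_\lambda$. Let $q$ be the query bound of Theorem 4.1.

**Lemma 5.3.** *Set $\beta_0=0$ and*
$$\beta_\ell=k\beta_{\ell-1}+(pq)^2\,2^{-\delta r/4}+O(p\epsilon).$$
*Fix $\chi$ and a hybrid $O$. Opening a further lock $\lambda$ of level $\ell$ changes the law of $(\Xi_\lambda,H_{\ell+1})$ by at most $\beta_\ell$ in total variation.*

*Proof.* We use induction on $\ell$. Apply Theorem 4.1 to both hybrids with floor $W_\lambda$, and condition on $\Xi_\lambda$.

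If a set of cells contains no pair that picks $\lambda$, then opening $\lambda$ does not change the partition that its key induces on the set. By renaming, the answers on that set have the same law in both hybrids. So the two simulations give equal probability to every run of $\ell$ rounds in which no such pair is queried.

By Lemma 5.1 and Theorem 4.1, it now suffices, up to an error $O(p\epsilon)$, to bound the probability of the following event in the real sequence for the hybrid $O$:

$\mathcal E$: some $x,x'\in Q_1\cup\dots\cup Q_\ell$ have $|\mathrm{Diff}(x,x')|\ge\delta r/4$ and $\mathrm{Diff}(x,x')\subseteq S_\lambda$.

Throughout, we compute $\mathrm{Diff}$ using the keys of the hybrid $O$. Let $\Xi'$ be $\Xi_\lambda$ without the tables of the pins of $\lambda$. The event $\mathcal E$ is determined by $(\Xi',H_\ell)$ and the fresh coins of the query rule. Neither $\mathrm{Diff}$ nor the query rule reads $S_\lambda$.

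If $\ell\ge2$, open the children of $\lambda$ one at a time. This leaves $W_\lambda$ unchanged. For each child $\lambda'$ we have $W_{\lambda'}\le W_\lambda$, so $\Xi'$ is a function of $\Xi_{\lambda'}$. There are at most $k$ children. By induction, opening all of them changes $\Pr[\mathcal E]$ by at most $k\beta_{\ell-1}$.

We claim that once the children are open, the law of $v$ given $\Xi'$ does not depend on $S_\lambda$. There are two things to check.

- Each table $c_u$ of $\lambda$ now reads $x_z$. Multiplying it by $x_z$ does not change its law. So the law of the function $F_\lambda$ does not depend on $S_\lambda$.
- The keys of the open guards determine $x_z$, all pins of $\lambda$, and all coordinates of the locks $\alpha(u)$. They therefore determine every other component of $\mathrm{key}_\lambda$. So $\mathrm{key}_\lambda$ induces the same partition of the cube as the list of guard keys, whatever the secret and tables of $\lambda$ may be.

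The claim follows by renaming. Thus $S_\lambda$ is independent of the pair consisting of $H_\ell$ and the rest of $\Xi'$. For $\ell=1$ this independence holds without opening anything, because $H_1$ depends only on the senders' vectors.

In either case, each of the at most $(pq)^2$ pairs causes $\mathcal E$ with probability at most $2^{-\delta r/4}$. ∎

Once $\lambda^*$ is open, the table $c_{u^*}$ reads $x_{z^*}$, and the law of $v$ does not depend on $\chi$. So the algorithm's output distributions for $\chi=0$ and $\chi=1$ differ by at most $2\beta_p$.

Our parameters give $q\le\Gamma^{O(p)}=\exp(O(\delta r/C_1))$, with absolute implied constants. Choosing first $C_1$ and then $C$ sufficiently large, we obtain
$$2\beta_p\le2k^p\big((pq)^22^{-\delta r/4}+O(p/\Gamma)\big)<0.01 . \tag{5.1}$$

**Theorem 5.1.** *There are constants $c,C>0$ with the following property. Let $p\ge1$, and suppose that $r=\lfloor k^{1/(2^p-1)}\rfloor-2$ satisfies $r\ge Cp^3\ln k$. Any $p$-pass algorithm that distinguishes*
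$$\Delta^*\le2^{-cr/p^2}\qquad\text{from}\qquad\Delta^*\ge c/p$$
*on dynamic streams of length $2^{O(k)}$ over $\{\pm1\}^k$ uses at least $2^{cr/p^2}$ bits.*

*In particular, a $\mathrm{poly}(k)$-approximation of $\Delta^*$ on such streams in $\mathrm{poly}(k)$ space needs $(1-o(1))\log_2\log_2k$ passes.*

*Proof.* The streams of the experiment have length $2^{O(k)}$. By (4.1) and Lemma 5.2, with probability at least $0.98$, the empirical distribution $f/\|f\|$ is within $O(\zeta+\epsilon)$ of $P_\delta$ and Lemma 5.2(b) holds. In that case $\Delta^*\le O(\zeta+\epsilon)$ if $\chi=0$, and $\Delta^*\ge\delta/5$ if $\chi=1$. A correct algorithm with at most $\Gamma$ bits would therefore contradict (5.1).

For the last statement, suppose $2^p\le\log_2k/(2\log_2\log_2k)$. Then $r\ge(\log_2k)^2-3$. The hypothesis holds for large $k$, and both the gap and the space bound are superpolynomial. ∎

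With a single pass, the receiver can safely be told the secret. This lets us remove the deletions.

**Theorem 5.2.** *There is a constant $c>0$ such that, for all large $k$, any one-pass $2^{ck}$-approximation of $\Delta^*$ on insertion-only streams of length $2^{O(k)}$ over $\{\pm1\}^k$ uses at least $2^{ck}$ bits.*

*Proof.* Take $p=1$, so that $r=k-2$ and $\lambda^*$ is the only lock. Let $R=tM\delta^{-r}$, and use the offset
$$b=R\,\frac\Gamma\delta\,\Pi_{\lambda^*}=tM\,\frac\Gamma\delta\prod_{u\ne u^*}(\delta^{-1}+e_u).$$
This is an integer vector that is at least $tM$ in every cell. So the stream is insertion-only, and its length is still $2^{O(k)}$.

The offset is determined by $\Xi_{\lambda^*}$. It depends neither on $\chi$ nor on whether $\lambda^*$ is open. Since the query rule of Theorem 4.1 does not read $b$, the proof of Lemma 5.3 for $\ell=1$ is unchanged. Hence (5.1) still holds.

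The pins of a level-1 lock read no flags. Therefore
$$b/\rho+P_\delta=(1+R)P_\theta,\qquad\text{where }\theta=\delta/(1+R).$$
With probability at least $0.98$, the empirical distribution of $b+f$ is within $O(\zeta+\epsilon)/(1+R)$ of $P_\theta$ and Lemma 5.2(b) holds. Then $(1+R)\Delta^*$ is at most $2^{-\Omega(k)}$ if $\chi=0$, and at least $\delta/5$ if $\chi=1$. Here $\delta$ is a constant and $\Gamma=2^{\Omega(k)}$, so the theorem follows from (5.1). ∎

Both theorems concern the value $\Delta^*$. Given a cut, one more pass estimates its dependence. So Theorem 5.1, applied with $p+1$ passes, also bounds $p$-pass algorithms that output only a cut.

## 6 Conclusions and Open Problems

Exactly independent groups of variables can be found with a single small sketch. For nearly independent groups, one pass needs exponential space to estimate the weakest dependence, while logarithmically many passes need only polynomial space.

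Our bounds are not tight beyond one pass. On dynamic streams, the number of passes needed for polynomial space lies between roughly $\log\log k$ and $\log k$. Our multi-pass lower bound uses deletions, and we do not know whether it holds without them. It is also open whether the factor $O(k)$ in Theorem 3.2 can be reduced to a constant with polynomial space and polynomially many passes.
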